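# A Sharp Memory Threshold for One-Sweep Hierarchical Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spectral method of moments for Hierarchical Imitation Learning (HIL) reads a demonstration once, keeps a table of short-window frequencies, and runs in polynomial time. We show that these advantages have an unavoidable cost in data. We construct experts with $\zeta$ states, two options and two actions that satisfy every assumption of the method. Their options differ by $\delta$ in action probabilities, and their high-level policies are deterministic or nearly so. For $e^{-c\sqrt\zeta}\le\delta\le c/\ln\zeta$, with $c$ a small constant, the following holds up to logarithmic factors. A demonstration of length $\zeta/\delta^2$ determines the expert. However, every one-sweep learner with fewer than $\zeta/\delta^2$ bits of memory needs length $\zeta/\delta^4$, and a second-moment method attains this length with $\zeta$ bits. Memory is therefore of almost no use until it can hold an entire sufficient demonstration. This result is unconditional. If learning parity with noise is hard, we also show that no polynomial-time learner can lower the exponent 4 while remaining polynomial in $\zeta$, however many sweeps it makes.

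*Keywords:* Imitation Learning, Options, Method of Moments, Sample complexity, Memory lower bounds, Learning parity with noise.

## 1. INTRODUCTION

Hierarchical Imitation Learning (HIL) asks a learner to reconstruct a two-level policy from the states that an expert visited and the actions that it took. In the options framework of Sutton et al. (1999), the upper level selects an option and the option selects the actions. The active option is not recorded, so HIL has commonly been treated by Expectation-Maximization (EM) (Daniel et al., 2016; Zhang and Paschalidis, 2021).

Nguyen et al. (2023) avoided the local optima of EM by adapting the spectral method of Hsu et al. (2012) for hidden Markov models (HMMs). Their method tabulates windows of three steps in a single sweep and then discards the data. We ask whether a better summary of the data, or a better polynomial-time algorithm, could manage with a much shorter demonstration.

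Existing lower bounds do not answer this question. Abraham et al. (2023) found the minimax rates for two-state HMMs whose spectral gap is bounded below. Their bounds are information-theoretic, and three-step windows attain them. Mossel and Roch (2006) embedded noisy parities in the hidden state of an HMM, an idea that we also use. Their instances are singular, so they fall outside the assumptions of spectral methods.

Memory lower bounds for parity learning go back to Raz (2019). Garg et al. (2021) proved that learning a parity of $h$ bits from labels of bias $\epsilon$ needs $\Omega(h^2/\epsilon)$ bits of memory or exponentially many samples. A recent preprint (arXiv:2612.49123) reports an optimal bound for that problem, and another (arXiv:2612.42591) extends such methods to high-dimensional statistics. The parity bounds concern independent, dense equations. In a demonstration, consecutive actions satisfy noisy equations in only two unknown bits, and these equations do let a small memory succeed in polynomially many steps. The task is to locate that polynomial threshold.

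The key contribution of this paper is to locate it, up to logarithmic factors, on a family of experts satisfying all five assumptions of Nguyen et al. (2023). Let $\zeta$ be the number of states and $\delta$ the smallest singular value of the low-level policy matrices. Suppressing logarithmic factors, we prove the following.

- For $e^{-c\sqrt\zeta}\le\delta\le c/\ln\zeta$, a one-sweep learner with fewer than $\zeta/\delta^2$ bits needs $\zeta/\delta^4$ steps even to correlate with the policies (Theorem 3.4).
- A one-sweep moment method recovers the policies from $\zeta/\delta^4$ steps with $\zeta$ bits (Theorem 4.1).
- When the high-level policy is nearly deterministic, a learner that stores the demonstration needs only $\zeta/\delta^2$ steps (Theorem 4.2).
- Assuming that learning parity with noise is hard, and for $\delta$ a sufficiently small inverse power of $\zeta$, polynomial-time learners need $\delta^{-4}/\zeta^3$ steps (Theorem 3.5).

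Both lower bounds rest on a change of measure (Lemma 3.1). It concentrates the weak signal of all the actions on a few well-separated times, at a cost of order $\delta^4$ per step rather than $\delta^2$. The memory bound then uses the "bounded independence plus noise" method of Haramaty et al. (2018), through the decomposition of Forbes and Kelley (2018), together with hypercontractivity. Lee (2019) used related level inequalities for product tests.

*Notation:* A *sign* is a random variable with values in $\{-1,1\}$, and it is *fair* if its mean is zero. We write $[N]=\{1,\dots,N\}$, $\bar{\boldsymbol u}$ for the average of the entries of $\boldsymbol u$, and $\circ$ for the entrywise product. Kullback–Leibler divergence, in nats, is denoted by $\mathrm{KL}$. For functions on $\{-1,1\}^r$, norms refer to the uniform measure, and $f=\sum_J\hat f(J)y_J$ is the Fourier expansion, with $y_J=\prod_{t\in J}y_t$.

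## 2. PROBLEM FORMULATION

In this section, we recall the options model, define the family of experts, and specify the learners.

### 2.1 The Options Framework

At time $t$, the expert is in state $S_t$ with option $O_t$. The process advances by

$$A_t\sim\pi_{lo}(\cdot|S_t,O_t),\qquad S_{t+1}\sim\Phi(\cdot|S_t,A_t),\qquad O_{t+1}\sim\pi_{hi}(\cdot|O_t,S_{t+1}).$$

A *demonstration of length $T$* consists of $T$ consecutive pairs $(S_t,A_t)$. Define

$$\boldsymbol\Pi^{lo}_s[o,a]=\pi_{lo}(a|s,o),\qquad \boldsymbol\Pi^{hi}_s[o,o']=\pi_{hi}(o'|o,s),$$

$$\boldsymbol\Xi_{s'}[s,o]=P(S_t=s,\,O_t=o,\,S_{t+1}=s').$$

Nguyen et al. (2023) impose the following conditions.

*Assumption 1.* Every $\boldsymbol\Pi^{lo}_s$ has full row rank.

*Assumption 2.* Every $\boldsymbol\Pi^{hi}_s$ is invertible.

*Assumption 3.* Every $\boldsymbol\Xi_s$ has full column rank.

*Assumption 4.* The support of $\Phi(\cdot|s,a)$ does not depend on $a$.

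*Assumption 5.* The process $(O_t,S_t)$ is stationary.

### 2.2 A Family of Experts

*Definition 2.1.* Let $N$ be even, $0<\delta\le1/2$ and $1/2\le\rho\le1$. The options and the actions are $\pm1$. The states are the pairs $s=(\sigma,w)\in\{-1,1\}\times[N]$, so $\zeta=2N$. The environment is

$$\Phi\big((\sigma',w')\,|\,s,a\big)=\frac{2+a\sigma'}{4N}.$$

For $\theta=(\boldsymbol u,\boldsymbol\tau)\in\{-1,1\}^N\times\{-1,1\}^N$, the expert $\theta$ uses

$$\pi_{lo}(a|s,o)=\frac{1+\delta u_w\,oa}{2},\qquad \pi_{hi}(o'|o,s)=\frac{1+\rho\tau_w\,oo'}{2}.$$

Thus $u_w$ says which action each option prefers at $w$, and $\tau_w$ says whether the expert tends to keep or to switch its option there.

Write $S_t=(\Sigma_t,W_t)$. We use the stationary version of the process given by

$$O_t=\tau_{W_t}\eta_tO_{t-1},\qquad X_t=u_{W_t}O_t,\qquad A_t=X_t\xi_t,\qquad \Sigma_t=A_{t-1}\chi_t. \tag{1}$$

Here the $W_t$ are uniform on $[N]$, the sign $O_0$ is fair, and $\eta_t,\xi_t,\chi_t$ are signs with means $\rho,\delta,1/2$. All these variables are independent.

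**Lemma 2.1.** Every expert in Definition 2.1 satisfies Assumptions 1–5. The singular values of $\boldsymbol\Pi^{lo}_s$ are $1$ and $\delta$, and those of $\boldsymbol\Pi^{hi}_s$ are $1$ and $\rho$.

**Proof.** Only Assumption 3 is not immediate. From (1),

$$\boldsymbol\Xi_{(\sigma',w')}[(\sigma,w),o]=\frac{1}{8N^2}\Big(1+\tfrac12\delta\rho\,\bar{\boldsymbol u}\,\tau_w\sigma o\Big)\Big(1+\tfrac12\delta u_w\sigma' o\Big).$$

If $\bar{\boldsymbol u}\neq0$, the ratio of the two columns changes with $\sigma$. If $\bar{\boldsymbol u}=0$, then $u_w$ takes both values and the ratio changes with $w$. In either case the columns are not proportional. □

*Remark 2.1.* The margins in Assumptions 1 and 3 shrink with $\delta$. Assumptions 2 and 4 hold with constant margins, and changing the action changes a transition probability by a factor of at most three.

### 2.3 The HIL Problem with Limited Resources

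The learner knows $N,\delta,\rho,\Phi$ and the form of the policies. It outputs $\hat\theta=(\hat{\boldsymbol u},\hat{\boldsymbol\tau})\in[-1,1]^{2N}$. Relabeling the options replaces $\boldsymbol u$ by $-\boldsymbol u$ and leaves $\boldsymbol\tau$ unchanged.

*Definition 2.2.* The learner *recovers* the expert if $\hat\theta=(\pm\boldsymbol u,\boldsymbol\tau)$. Its *overlap* is

$$\mathrm{ov}=\frac1N\max\big\{|\langle\hat{\boldsymbol u},\boldsymbol u\rangle|,\ |\langle\hat{\boldsymbol\tau},\boldsymbol\tau\rangle|\big\}.$$

Estimating every entry of $\pi_{hi}$ with error below $1/4$ determines $\boldsymbol\tau$ and gives overlap one. Our lower bounds exclude even a small constant overlap.

*Definition 2.3.* A *one-sweep procedure with $m$ bits* has at most $2^m$ memory states and reads its input once, in order. Each update is an arbitrary randomized function of the time, the memory state and the current input symbol. The output is an arbitrary randomized function of the final memory state.

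No limit is placed on computation in Definition 2.3. Throughout, $L=\ln(N/\delta)$.

## 3. LOWER BOUNDS

In this section, $\theta$ is uniformly distributed. We set $n=T+1$ and place the demonstration at times $2,\dots,n$. By (1), it can be generated from $(W_t,A_t)_{t=1}^n$ using fresh randomness and one extra bit of memory. We write $W=(W_1,\dots,W_n)$.

We compare the true law $P$ with laws obtained by changing only the distribution of $\xi_1,\dots,\xi_n$. Under $P_0$ these signs are independent and fair, so the demonstration is independent of $\theta$.

Given $\gamma\in(0,1)$ and $B\subset[N]$ with $|B|=N/2$, let

$$E_B=\Big\{|\langle\hat{\boldsymbol u},\boldsymbol u\rangle|\ge\gamma N\ \text{ or }\ \Big|\sum_{w\notin B}\hat\tau_w\tau_w\Big|\ge\gamma N/2\Big\}.$$

If $\mathrm{ov}\ge\gamma$, then $E_B$ or $E_{B^c}$ occurs. Hoeffding's inequality gives

$$P_0(E_B\,|\,W)\le4e^{-\gamma^2N/4}. \tag{2}$$

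We also use the following consequence of data processing, valid for any laws $P,Q$ and any event $E$ with $0<Q(E)<1$:

$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\ln(1/Q(E))}. \tag{3}$$

### 3.1 Separating the Informative Actions

Fix an integer $k\ge1$ and put

$$p=\frac1{k+1},\qquad \kappa=\frac{1}{p(1-p)^k}\le e(k+1),\qquad \epsilon=\kappa\delta.$$

Let $(Z_t)_{t\in\mathbb Z}$ be independent Bernoulli variables with mean $p$, and define

$$R=\{t\in[n]:\ Z_t=1,\ Z_{t-1}=\dots=Z_{t-k}=0\}.$$

The set $R$ is *$k$-separated*, meaning that its elements differ by more than $k$. Given $(Z_t)$, let the signs $\xi_t$ be independent, with mean $\epsilon$ on $R$ and mean zero elsewhere.

Let $\nu$ be the resulting law of $(\xi_1,\dots,\xi_n)$, and let $\mu$ be its true law. Let $P'$ denote the model (1) with $\nu$ in place of $\mu$.

**Lemma 3.1.** If $\epsilon\le1/4$, then $\mathrm{KL}(\mu\|\nu)\le8n\epsilon^2\delta^2=8n\kappa^2\delta^4$.

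**Proof.** Work under $\nu$ and fix $t$. The vector $G=(Z_{t-k},\dots,Z_{t-1})$ is independent of $\mathcal F=(Z_r,\xi_r)_{r<t-k}$.

Given $(\mathcal F,G)$, at most one of the signs $\xi_r$ with $t-k\le r<t$ is biased. The likelihood of these signs, relative to fair signs, therefore lies in $[1-\epsilon,1+\epsilon]$. By Bayes' rule,

$$\frac{1-\epsilon}{1+\epsilon}\le\frac{\Pr(G=0\,|\,\mathcal F,\xi_{<t})}{(1-p)^k}\le\frac{1+\epsilon}{1-\epsilon}.$$

Averaging gives the same bounds without $\mathcal F$. Hence

$$b_t:=\mathbb E_\nu[\xi_t|\xi_{<t}]=\epsilon p\,\Pr(G=0\,|\,\xi_{<t})$$

satisfies $|b_t-\delta|\le\frac83\epsilon\delta$ and $|b_t|\le1/4$ for every history.

The divergence between signs with means $\delta$ and $b_t$ is at most their $\chi^2$ divergence, which is

$$\frac{(\delta-b_t)^2}{1-b_t^2}\le8\epsilon^2\delta^2.$$

The chain rule completes the proof. □

### 3.2 One-Sweep Learners

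Call a vector of signs *$2d$-wise uniform* if every product of between $1$ and $2d$ distinct coordinates has mean zero. We first show that a heavily corrupted copy of such a vector looks uniform to a bounded memory.

The decomposition in the proof is Proposition 6.1 of Forbes and Kelley (2018). We bound its terms by hypercontractivity (O'Donnell, 2014, Chapter 9), which states that

$$\sum_J\lambda^{|J|}\hat f(J)^2\le\|f\|_{1+\lambda}^2\qquad\text{for }0\le\lambda\le1. \tag{4}$$

**Lemma 3.2.** Let $X\in\{-1,1\}^r$ be $2d$-wise uniform, with $d\ge1$. Let $Y$ be obtained by multiplying the coordinates of $X$ by independent signs of mean $\epsilon\in(0,1/4]$, and let $U$ be uniform on $\{-1,1\}^r$. If $F(y)$ is the acceptance probability of a one-sweep procedure with $m$ bits on input $y$, then

$$|\mathbb EF(Y)-\mathbb EF(U)|\le r\,2^{16m\epsilon^2-2d}.$$

**Proof.** Let $f_{t,v}(y_{\le t})$ be the probability that the memory is in state $v$ after $t$ symbols. Let $g_{t,v}(y_{>t})$ be the probability of acceptance from there. Both take values in $[0,1]$, and $F=\sum_vf_{t,v}g_{t,v}$ for every $t$.

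Group the monomials of $F$ of degree at least $d$ by the position $t$ of their $d$th variable. This gives

$$F=\sum_{|J|<d}\hat F(J)y_J+\sum_{t,v}H_{t,v}\,g_{t,v},\qquad H_{t,v}=\sum_{|J|=d,\ \max J=t}\hat f_{t,v}(J)y_J.$$

The first sum has mean $\hat F(\emptyset)=\mathbb EF(U)$ when evaluated at $Y$.

Given $X$, the vectors $Y_{\le t}$ and $Y_{>t}$ are independent, and $\mathbb E[H_{t,v}(Y)|X]=\epsilon^dH_{t,v}(X)$. Also $\mathbb EH_{t,v}(X)^2=\|H_{t,v}\|_2^2$, because $H_{t,v}^2$ has degree at most $2d$. Therefore

$$|\mathbb EF(Y)-\mathbb EF(U)|\le\epsilon^d\sum_{t,v}\|H_{t,v}\|_2.$$

Put $\lambda=16\epsilon^2$ and $p_{t,v}=\mathbb Ef_{t,v}(U_{\le t})$. By (4) and $0\le f_{t,v}\le1$,

$$\|H_{t,v}\|_2\le\lambda^{-d/2}p_{t,v}^{1/(1+\lambda)}.$$

Since $\sum_vp_{t,v}=1$, concavity gives $\sum_vp_{t,v}^{1/(1+\lambda)}\le2^{m\lambda}$. Finally, $\epsilon^d\lambda^{-d/2}=4^{-d}$. □

The signal $(X_t)$ in (1) has many short dependencies. The next lemma shows that they disappear at separated times, even if half of the high-level policy is revealed.

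**Lemma 3.3.** Fix $B\subset[N]$ with $|B|=N/2$. Let $k\ge11\ln n$ and $1\le d\le N/(64\ln n)$. With probability at least $1-2/n-2e^{-N/32}$, the sequence $W$ has the following property.

For every $k$-separated $R\subseteq[n]$ and all values of $\boldsymbol u$, $(\tau_w)_{w\notin B}$ and $(\eta_t)$, the vector $(X_t)_{t\in R}$ is $2d$-wise uniform over the choice of $O_0$ and $(\tau_w)_{w\in B}$.

**Proof.** A product of an odd number of the $X_t$ contains the factor $O_0$ and has mean zero.

Now take a $k$-separated set $\{t_1<\dots<t_{2j}\}$ with $j\le d$. Up to a fixed sign, its product equals $\prod_{r\in D}\tau_{W_r}$, where

$$D=\bigcup_{i=1}^j(t_{2i-1},t_{2i}],\qquad |D|\ge jk.$$

This product has mean zero unless every $w\in B$ occurs an even number of times in $(W_r)_{r\in D}$.

Let $\boldsymbol y$ have independent fair entries on $B$ and entries $1$ elsewhere. The probability of the exceptional event is

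$$\mathbb E\prod_{r\in D}y_{W_r}=\mathbb E\,\bar{\boldsymbol y}^{|D|}.$$

We have $0\le\bar{\boldsymbol y}\le1$, and Hoeffding's inequality gives $\Pr(\bar{\boldsymbol y}>3/4)\le e^{-N/16}$. The exceptional probability is thus at most

$$(3/4)^{jk}+e^{-N/16}\le n^{-3j}+e^{-N/16}.$$

There are at most $n^{2j}$ sets of size $2j$. Summing over $j\le d$ gives at most

$$2/n+2n^{2d}e^{-N/16}\le2/n+2e^{-N/32}.\qquad\square$$

These three lemmas lead to our main theorem.

**Theorem 3.4.** For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Suppose that $\delta L\le c$, $L^2\le cN$ and $1/2\le\rho\le1$. If

$$T\le\frac{cN}{\delta^4L^3}\qquad\text{and}\qquad m\le\frac{cN}{\delta^2L^3},$$

then every one-sweep learner with $m$ bits satisfies $P(\mathrm{ov}\ge\gamma)\le\gamma$.

**Proof.** Throughout, $c$ is sufficiently small in terms of $\gamma$. Note that $L\ge1$ and $N\ge1/c$.

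A learner may ignore data, so we take $T=\lfloor cN/(\delta^4L^3)\rfloor$. Then $N\le n\le e^{4L}$ and $n\le2cN/(\delta^4L^3)$. Choose

$$k=\lceil44L\rceil,\qquad d=\Big\lfloor\frac{\gamma^2N}{256L}\Big\rfloor.$$

We have $\kappa\le126L$, so $\epsilon\le126c\le1/4$. Also

$$d\ge\frac{\gamma^2N}{512L}\ge\frac{\gamma^2L}{512c}.$$

Both $m\epsilon^2$ and $n\epsilon^2\delta^2$ are at most an absolute constant times $cN/L$. Lemma 3.3 therefore applies, and for small $c$,

$$n\le2^{d/2},\qquad16(m+1)\epsilon^2\le d/2,\qquad8n\epsilon^2\delta^2\le\gamma d/20. \tag{5}$$

Fix $B$, and fix a sequence $W$ with the property in Lemma 3.3. Under $P'$, condition further on $R$, $\boldsymbol u$, $(\tau_w)_{w\notin B}$ and $(\eta_t)$.

The actions outside $R$ are now independent fair signs, which a procedure can generate by itself. The event $E_B$ is a fixed function of the learner's output. Hence $E_B$ is the acceptance event of a one-sweep procedure with $m+1$ bits that reads $(A_t)_{t\in R}$.

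This input is a $2d$-wise uniform vector multiplied by independent signs of mean $\epsilon$. Replacing it by a uniform vector gives the law $P_0$. Applying Lemma 3.2 and averaging, we obtain from (2) and (5)

$$P'(E_B|W)\le4e^{-\gamma^2N/4}+n\,2^{d/2-2d}\le2^{1-d}.$$

Given $W$, the pair $(\theta,\hat\theta)$ is produced from $(\xi_t)$ by the same randomized map under $P$ and $P'$. Its two laws therefore have divergence at most $\mathrm{KL}(\mu\|\nu)$. By Lemma 3.1, (3) and (5),

$$P(E_B|W)\le\frac{\gamma d/20+\ln2}{(d-1)\ln2}\le\frac\gamma4.$$

The excluded sequences $W$ have probability at most $2/n+2e^{-N/32}\le\gamma/4$. Thus $P(E_B)\le\gamma/2$. The same bound holds for $B^c$, and the theorem follows. □

### 3.3 Polynomial-Time Learners

We now allow the learner to store the demonstration and revisit it, as EM does. The next condition is the standard decision form of learning parity with noise (LPN) at noise rate $1/4$ (Blum et al., 1993). It is used only in Theorem 3.5.

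*Assumption 6.* (LPN). Let $\boldsymbol z\in\mathbb F_2^h$ be uniform. Consider polynomially many independent pairs $(\boldsymbol x,(-1)^{\langle\boldsymbol x,\boldsymbol z\rangle}\beta)$, with $\boldsymbol x$ uniform and $\beta$ an independent sign of mean $1/2$. Every randomized polynomial-time test distinguishes these from uniform pairs with advantage tending to zero as $h\to\infty$.

**Theorem 3.5.** Suppose that Assumption 6 holds. Fix an integer $q\ge3$ and let $\delta=N^{-q}$. Let $\rho$ be $1-\delta^2$ or a fixed rational number in $[1/2,1]$. If $T\le N^{-3}\delta^{-4}$, then for every $\gamma\in(0,1)$ and every learner running in time polynomial in $N$,

$$P(\mathrm{ov}\ge\gamma)\to0\qquad\text{as }N\to\infty.$$

**Proof.** Put $h=N/2$ and $k=\lceil h\ln(hn^2)\rceil$. Then $\kappa=O(N\ln N)$ and $\epsilon\to0$. Lemma 3.1 gives

$$\mathrm{KL}(\mu\|\nu)=O(\ln^2N/N).$$

By Pinsker's inequality, it suffices to prove that $P'(E_B)\to0$ for each of two complementary halves $B$.

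Identify $[N]$ with $[h]\times\{0,1\}$ and write $W_t=(I_t,b_t)$. By symmetry, take $B=[h]\times\{1\}$. We build a test for LPN.

The test draws $\boldsymbol u$, the signs $\tau_{(i,0)}$, the set $R$, a fair sign $O_{-k}$, and $(I_t,\eta_t)$ for $-k<t\le n$. It implicitly sets $\tau_{(i,1)}=\tau_{(i,0)}(-1)^{z_i}$, which makes $\theta$ uniform. With $\boldsymbol e_i$ the unit vectors of $\mathbb F_2^h$, (1) becomes

$$X_t=X_t^\circ(-1)^{\langle\boldsymbol p_t,\boldsymbol z\rangle},$$

where

$$\boldsymbol p_t=\sum_{-k<r\le t}b_r\boldsymbol e_{I_r},\qquad X_t^\circ=u_{W_t}O_{-k}\prod_{-k<r\le t}\eta_r\tau_{(I_r,0)}.$$

The sign $X_t^\circ$ does not involve $\boldsymbol z$.

The points of $R$ cut $(-k,\max R]$ into intervals of length greater than $k$. Except with probability $nh\,e^{-k/h}\le1/n$, every $i\in[h]$ occurs among the $I_r$ in every interval. The test rejects if this fails. Otherwise, uniform bits $b_r$ would make the vectors $(\boldsymbol p_t)_{t\in R}$ independent and uniform.

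The test takes a fresh input pair $(\boldsymbol x_t,y_t)$ for each $t\in R$, and samples the bits $b_r$ conditionally on $\boldsymbol p_t=\boldsymbol x_t$ for all $t\in R$. To do so, it draws all bits uniformly except the one at the last occurrence of each $i$ in each interval. The constraints determine these remaining bits.

For $t\in R$, it sets $A_t=X_t^\circ y_t\beta_t'$, where $\beta'_t$ is a fresh sign of mean $2\epsilon$. All other actions are fair. It then generates the $\Sigma_t$, runs the learner, and accepts if $E_B$ occurs. It can check $E_B$ because it knows $\boldsymbol u$ and $(\tau_w)_{w\notin B}$.

The test runs in polynomial time, since its rational probabilities can be sampled with exponentially small error. We may pad the demonstration so that $n\to\infty$. Up to $o(1)$, the test accepts with probability $P'(E_B)$ on LPN pairs and $P_0(E_B)$ on uniform pairs. Assumption 6 and (2) complete the proof. □

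## 4. MATCHING UPPER BOUNDS

In this section, we show that the lower bounds are attained on the family, and that they do not come from a lack of information.

### 4.1 A One-Sweep Method of Moments

Put $\boldsymbol v=\boldsymbol u\circ\boldsymbol\tau$. By (1), the triples $(W_{2j-1},W_{2j},A_{2j-1}A_{2j})$ are independent and identically distributed, and

$$\mathbb E[A_{2j-1}A_{2j}\,|\,W_{2j-1}=w,\ W_{2j}=w']=\rho\delta^2u_wv_{w'}. \tag{6}$$

We apply a power iteration to this rank-one moment. Let $b$ be the least odd integer above $C_1\ln N/\delta^4$, where $C_1$ is a large absolute constant.

**Step 1:** Draw $\hat{\boldsymbol u}\in\{-1,1\}^N$ uniformly.

**Step 2:** Read fresh triples, each of which casts the vote $A_{2j-1}A_{2j}\hat u_{W_{2j-1}}$ for the index $W_{2j}$. Stop when every index has $b$ votes. Let $\hat v_w$ be the majority of the first $b$ votes for $w$.

**Step 3:** Update $\hat{\boldsymbol u}$ from $\hat{\boldsymbol v}$ in the same way, with the two time indices exchanged.

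**Step 4:** Perform Steps 2 and 3 a total of $\lceil\log_2N\rceil$ times, and output $(\hat{\boldsymbol u},\hat{\boldsymbol u}\circ\hat{\boldsymbol v})$.

**Theorem 4.1.** There is an absolute constant $C$ such that, for $N\ge C$, this method recovers every expert in Definition 2.1 with probability at least $0.9$ from $T=CN\ln^2N/\delta^4$ steps. It uses one sweep, at most $CNL$ bits, and $O(T)$ arithmetic operations.

**Proof.** Let $\phi(\beta)$ be the mean of the majority of $b$ independent signs of mean $\beta$. This function is increasing, with $\phi(0)=0$. For $0\le\beta\le b^{-1/2}$,

$$\phi'(\beta)=b\binom{b-1}{(b-1)/2}\Big(\frac{1-\beta^2}{4}\Big)^{(b-1)/2}\ge0.4\sqrt b.$$

Hence $\phi(\beta)\ge0.4\min\{1,\beta\sqrt b\}$ for $\beta\ge0$.

Let $x=\langle\hat{\boldsymbol u},\boldsymbol u\rangle/N$. For large $N$, Step 1 gives $|x|\ge0.01/\sqrt N$ with probability at least $0.95$. After replacing $(\boldsymbol u,\boldsymbol v)$ by $(-\boldsymbol u,-\boldsymbol v)$ if necessary, we have $x>0$.

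By (6), Step 2 makes the signs $\hat v_wv_w$ independent with mean $\phi(\rho\delta^2x)$. With probability at least $1-1/N$, their average is at least

$$\min\{0.4,\ 0.2\sqrt{C_1\ln N}\,x\}-\sqrt{2\ln N/N}\ \ge\ \min\{0.3,\ 2x\}.$$

The last inequality holds for $x\ge0.01/\sqrt N$ when $C_1$ and $N$ are large. The same bound applies to Step 3.

The correlation thus reaches $0.3$ within $\lceil\log_2(30\sqrt N)\rceil$ updates. From then on, Hoeffding's inequality shows that each majority errs with probability at most

$$e^{-b(0.15\delta^2)^2/2}\le N^{-2}.$$

So each later update is exact with probability at least $1-1/N$.

Each update reads at most $2Nb$ triples, except with probability $Ne^{-b/4}$. A union bound over the $O(\ln N)$ updates gives the success probability and the bound on $T$. The memory holds two sign vectors and $O(N)$ counters of size $O(b)$. □

### 4.2 Learning from a Stored Demonstration

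**Theorem 4.2.** Let $\ell$ be an integer with $2\le\ell\le\min\{\delta^{-2},(1-\rho)^{-1}\}$. There is a learner that recovers every expert in Definition 2.1 with probability at least $0.9$ from

$$T=O\Big(\frac{N\ln N}{\ell\delta^4}\Big)$$

steps. In particular, $O(N\ln N/\delta^2)$ steps suffice when $\rho\ge1-\delta^2$.

**Proof.** Cut the demonstration into $M$ blocks of length $\ell$. For a block with indices $\boldsymbol w$ and actions $\boldsymbol a$, let

$$f_\theta(\boldsymbol a|\boldsymbol w)=\mathbb E\Big[\prod_{t=1}^\ell(1+\delta a_tX_t)\,\Big|\,\boldsymbol w\Big]$$

be the stationary density of $\boldsymbol a$ relative to the uniform law. The learner maximizes the product of these densities over the blocks.

The density is unchanged by $\boldsymbol a\mapsto-\boldsymbol a$. By (1), the blocks taken modulo this sign are independent and identically distributed. Fix $\theta'\neq(\pm\boldsymbol u,\boldsymbol\tau)$ and put $H=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$, a function of $\boldsymbol w$. Markov's inequality for the square root of the likelihood ratio gives

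$$P(\theta'\text{ scores at least as high as }\theta)\le\exp(-M\,\mathbb EH^2/2). \tag{7}$$

For $t<t'$, let

$$y_{tt'}=u_{w_t}u_{w_{t'}}\prod_{t<r\le t'}\tau_{w_r},$$

and define $y'_{tt'}$ in the same way from $\theta'$. The degree-two part of $f_\theta-f_{\theta'}$ is

$$g=\delta^2\sum_{t<t'}\rho^{t'-t}(y_{tt'}-y'_{tt'})\,a_ta_{t'}.$$

Both densities have $2$-norm at most $(1+\delta^2)^{\ell/2}\le\sqrt e$. Bonami's lemma gives $\|g\|_4\le3\|g\|_2$ for polynomials of degree two (O'Donnell, 2014, Chapter 9). Two applications of Cauchy–Schwarz yield

$$\|g\|_2^2=\langle f_\theta-f_{\theta'},g\rangle\le H\big(2\langle f_\theta+f_{\theta'},g^2\rangle\big)^{1/2}\le6e^{1/4}H\|g\|_2.$$

Since $\rho^{2(t'-t)}\ge(1-1/\ell)^{2(\ell-1)}\ge e^{-2}$, it follows that

$$\mathbb EH^2\ge\frac{\delta^4}{15e^2}\sum_{t<t'}\Pr(y_{tt'}\ne y'_{tt'}). \tag{8}$$

Let $\tilde{\boldsymbol u},\tilde{\boldsymbol v},\tilde{\boldsymbol\tau}$ be the entrywise products of the corresponding vectors of $\theta$ and $\theta'$. Then

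$$\mathbb E[y_{tt'}y'_{tt'}]=\bar{\tilde{\boldsymbol u}}\;\bar{\tilde{\boldsymbol v}}\;\bar{\tilde{\boldsymbol\tau}}^{\,t'-t-1}.$$

Let $D$ be the larger of the Hamming distances of $\tilde{\boldsymbol u}$ and $\tilde{\boldsymbol v}$ from the nearest constant vector. Every probability in (8) is at least $D/N$.

If $D=0$, then $\tilde{\boldsymbol\tau}$ is constant, and it equals $-1$ by the choice of $\theta'$. In that case the probability is one for the $\lfloor\ell^2/4\rfloor$ pairs with $t'-t$ odd. In all cases,

$$\mathbb EH^2\ge c\,\ell^2\delta^4\max\{D,1\}/N$$

for an absolute constant $c>0$.

At most $4(N+1)^{2D}$ parameters $\theta'$ have a given value of $D$. Taking $M=\lceil CN\ln N/(\ell^2\delta^4)\rceil$ with $C$ large, and summing (7), bounds the error probability by $0.1$. □

### 4.3 Performance Discussion

Let $T^*(m)$ be the least length from which some one-sweep learner with $m$ bits recovers every expert of the family with probability at least $0.9$. Up to logarithmic factors, $T^*$ takes only two values.

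**Corollary 4.3.** There are absolute constants $c,C>0$ such that, if $\delta L\le c$, $L^2\le cN$ and $\rho\ge1-\delta^2$, then

$$\frac{cN}{\delta^4L^3}\le T^*(m)\le\frac{CN\ln^2N}{\delta^4}\qquad\text{for }\ CNL\le m\le\frac{cN}{\delta^2L^3},$$

$$\frac{cN}{\delta^2}\le T^*(m)\le\frac{CN\ln N}{\delta^2}\qquad\text{for }\ m\ge\frac{CN\ln^2N}{\delta^2}.$$

**Proof.** The first line combines Theorem 3.4, with $\gamma=1/2$, and Theorem 4.1.

For the second upper bound, store the demonstration in $T\log_2(4N)$ bits and apply Theorem 4.2. For the second lower bound, apply (3) with $Q=P_0$. Here $\mathrm{KL}(P\|P_0)\le n\delta^2$, and recovery has probability at most $2\cdot4^{-N}$ under $P_0$. □

The lower bound covers the method of Nguyen et al. (2023), and every refinement of it that uses windows of fixed length. The frequencies of all windows of $j$ consecutive state-action pairs can be accumulated in $O((2\zeta)^jL)$ bits when $T\le N/\delta^4$.

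Take $\delta=N^{-q}$ with fixed $q\ge j/2$, and let $N$ be large. This memory is then below the threshold of Theorem 3.4. Any estimator computed from these frequencies therefore needs $\Omega(\zeta\delta^{-4}/\ln^3\zeta)$ steps, whatever its running time. The moments of Nguyen et al. (2023) correspond to $j=3$.

Theorem 3.5 has a similar consequence for EM and other iterative methods. Under Assumption 6, for any constants $C,\beta>0$, no learner running in time polynomial in $\zeta$ and $1/\delta$ can recover all these experts from $\zeta^C\delta^{-4+\beta}$ steps. This follows by choosing $q>(C+3)/\beta$. The learner of Theorem 4.2 searches over $4^N$ candidates, so it is not subject to this bound.

## 5. CONCLUSIONS AND FUTURE WORK

We exhibited experts that meet all the assumptions of the spectral method of moments and on which its one-sweep design has a provable cost. In the range of Corollary 4.3, any learner that cannot store a sufficient demonstration needs about $\delta^{-2}$ times more data than the statistical optimum. Up to logarithmic factors, no better summary of the data can remove this cost. Under LPN, no polynomial-time learner can improve its exponent.

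Three questions remain open. Our upper bounds use the form of the family, and we do not claim them for all experts satisfying Assumptions 1–5. The polynomial-time lower bound is tight in the exponent of $\delta$ but not in that of $\zeta$. The unconditional bound covers one sweep only, and extending it to many sweeps would give a limit on EM that needs no hardness assumption.
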